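\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\HW}{\mathbf{H}^{(W)}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\perm}{perm}

\begin{document}

\sloppy

\title{Attainable Minimum Distance of Quasi-Cyclic LDPC Codes: a Lower Bound with a Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary \mbox{type-$1$} quasi-cyclic low-density parity-check (QC LDPC) codes of positive design rate are considered. Let the base matrix have column weights at least $\ell\ge3$ and row weights at most $r>\ell$, and let it define a code of minimum distance $d$. It is proved that for all sufficiently large circulant sizes some lifting has minimum distance at least $d^{\gamma-o(1)}$, where $\gamma=\log(r-1)/\log\frac{r-1}{\ell-1}$ and $\ell,r$ are fixed. A construction shows that $\gamma$ cannot be increased, and that the necessary condition of Frolov and Rybin for linear growth of the distance is not sufficient.
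\end{abstract}

\section{Introduction}
This paper deals with the minimum distance that a QC LDPC code \cite{Ta,MD,F} can reach once its weight (base) matrix is chosen. A \mbox{type-$1$} code $\mathcal C$ is obtained from a binary $m\times n$ weight matrix, $m<n$, by replacing the ones with circulant permutation matrices of size $s$. We call such a code a lifting. Its length is $N=ns$, and its minimum distance is denoted by $D(\mathcal C)$.

In \cite{MD} the bound $D(\mathcal C)\le(m+1)!$ is given for the all-one weight matrix. In \cite{SV} it is extended to arbitrary weight matrices by means of permanents, see also \cite{BS}. In \cite{FR} Frolov and Rybin prove two further bounds. The first is
\begin{equation}\label{fr1}
D(\mathcal C)\le ds,
\end{equation}
where $d$ is the minimum distance of the base code, i.e., of the code whose parity-check matrix is the weight matrix. The second depends on the $m+1$ lightest columns. If they have weight $\ell$, it reads
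\begin{equation}\label{fr2}
D(\mathcal C)\le(m+1)\,\ell!\,\ell^{m-\ell}.
\end{equation}
They conclude that $D(\mathcal C)$ can be linear in $N$ only if both estimates grow at least linearly with $N$.

The converse results known to us concern specially chosen weight matrices. In \cite{PK} expander codes are used to obtain linear distance with $s=\Omega(N/\log N)$. In \cite{Ka} the bound $(m+1)!$ is shown to be attained for the all-one matrix and large $s$. That proof relies on a theorem of \cite{DKW} about generic matrices without zero entries. We ask what remains true for \emph{every} sparse weight matrix for which the estimates (\ref{fr1}) and (\ref{fr2}) are large.

We obtain three results. Fix $3\le\ell<r$ and put
\begin{equation}\label{gamma}
\gamma=\frac{\log(r-1)}{\log(r-1)-\log(\ell-1)}.
\end{equation}
For instance, $\gamma\approx1.756$ for $(\ell,r)=(3,6)$. First, we construct weight matrices with $d=\Omega(n)$ such that every lifting has $D(\mathcal C)=O(d^\gamma)$ and $D(\mathcal C)/N=O(s^{-1/\gamma})$. They are $(\ell,r)$-regular, except that for even $\ell$ a bounded number of columns have weight $\ell+1$. So the condition of \cite{FR} is not sufficient, however slowly $s$ tends to infinity. Second, we prove our main result, a matching lower bound. Every weight matrix with column weights at least $\ell$ and row weights at most $r$ has, for large $s$, a lifting with $D(\mathcal C)=\Omega(d^\gamma/\log^{5\gamma}d)$. Third, we show that for every \mbox{type-$1$} weight matrix the permanent bound, minimized over submatrices, is at most quasi-polynomial in the best attainable distance. The constant in this relation does not depend on the matrix.

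Section~\ref{sect2} introduces the notation and reduces the lower bounds to counting monomials. Section~\ref{sect3} contains the construction and then the lower bounds.

\section{Preliminaries}\label{sect2}
All codes are binary and all logarithms are to the base $2$. Let $\HW=[h_{i,j}]\in\{0,1\}^{m\times n}$, $m<n$, be the weight matrix. A lifting of size $s$ is the kernel of a matrix $[h_{i,j}x^{\sigma_{i,j}}]$ over $\F_2[x]/(x^s-1)$. By $D^*$ we denote the largest minimum distance over all liftings of all sizes. The weight $\|\cdot\|$ of a polynomial, or of a vector of polynomials, is its total number of terms.

We say that column $j$ meets row $i$ if $h_{i,j}=1$. Let $\Gamma(Y)$ be the set of rows met by a set of columns $Y$. For a set of rows $K$ define the \emph{excess}
\[
e_K(Y)=|Y|-|\Gamma(Y)\setminus K|.
\]
Counting rows and columns gives
\begin{gather}
e_K(U\cup Y)=e_K(U)+e_{K\cup\Gamma(U)}(Y\setminus U),\label{add}\\
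e_K(U\cup Y)+e_K(U\cap Y)\ge e_K(U)+e_K(Y).\label{super}
\end{gather}
We call $Y$ \emph{$K$-dependent} if $e_K(W)>0$ for some $W\subseteq Y$.

Let $\X$ be obtained from $\HW$ by replacing the ones with independent variables $x_{i,j}$. By Hall's theorem, $Y$ is $K$-dependent if and only if the columns $Y$ of $\X$ are linearly dependent after the rows $K$ are removed.

A \emph{$K$-word} is a non-zero vector $\bc=(c_1,\ldots,c_n)$ of Laurent polynomials in the $x_{i,j}$ over $\F_2$ such that $\X\bc^T$ vanishes outside $K$. Its support is $\supp\bc=\{j:c_j\ne0\}$. Throughout the paper, $w$ is the least weight of an $\emptyset$-word. The next lemma is the reduction used in \cite{Ka} for the all-one matrix. We repeat the argument, as it works for any weight matrix.

\begin{lemma}[cf. Kasai, \cite{Ka}]\label{transfer}
For every sufficiently large $s$ there is a lifting of size $s$ with $D(\mathcal C)\ge w$.
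\end{lemma}
\begin{proof}
Let $\HW$ have $E$ ones. Take $(w+1)^t$, $t=1,\ldots,E$, as the shifts $\sigma_{i,j}$, and let $s>(w+1)^{E+1}$. Suppose that $D(\mathcal C)<w$. The positions of a minimum weight codeword and the adjacent checks span a connected subgraph of the Tanner graph. Label an edge of block $(i,j)$ by $x_{i,j}$ when it is traversed towards the check, and by $x_{i,j}^{-1}$ otherwise.

The product along a simple cycle is $\prod x_{i,j}^{M_{i,j}}$ with $|M_{i,j}|<w$ and $\sum M_{i,j}\sigma_{i,j}\equiv0\pmod s$. Our choice of shifts forces $M=0$. So the products along paths from a fixed position assign a well-defined monomial to each node. Distinct positions of one block get distinct monomials, because the substitution $x_{i,j}=x^{\sigma_{i,j}}$ recovers the positions up to a common shift. Summing the monomials in each block gives an $\emptyset$-word of weight less than $w$, a contradiction.
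\end{proof}

We use two operations on a $K$-word $\bc$. The first is the expansion with respect to a row, as in \cite{DKW}. Fix a row $v$ and group the terms of $\bc$ by their exponents in the variables of this row. Every group is a $(K\cup\{v\})$-word, which we call a \emph{$v$-component}. The second operation is to disregard a set of columns $U$. Given $\bc$, $K$ and $U$, we write
\begin{equation}\label{YZ}
Y=\supp\bc\setminus U,\quad Z=K\cup\Gamma(U),\quad R=\Gamma(Y)\setminus Z.
\end{equation}

\begin{lemma}\label{basic}
Let $Y\ne\emptyset$ in \textup{(\ref{YZ})}.
\begin{itemize}
\item[(a)] $e_Z(W)<e_Z(Y)$ for every $W\subsetneq Y$. In particular, $e_Z(Y)\ge1$.
\item[(b)] If $j\in Y$ meets $v\in R$, then some $v$-component is zero at $j$ and non-zero at another column of $Y$ that meets $v$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The part of $\bc$ on $Y\setminus W$ is a $(Z\cup\Gamma(W))$-word, so $Y\setminus W$ is $(Z\cup\Gamma(W))$-dependent. By (\ref{add}), some subset of $Y$ has larger excess than $W$. Hence the maximum is attained only at $Y$.

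(b) Among the $v$-components whose support meets $v$, take one with the largest exponent of $x_{v,j}$. If it had a term $\mu$ at $j$, then $x_{v,j}\mu$ would cancel in row $v$ against some $x_{v,j'}\mu'$ with $j'\ne j$. The term $\mu'$ would have a larger exponent, which is impossible. Finally, no column of $U$ meets $v$.
\end{proof}

The simplest words come from back substitution, as in the encoder of \cite{RU01}. A set of columns $T=\{j_0,\ldots,j_t\}$ is a \emph{$K$-cascade} if $\Gamma(T)\setminus K$ consists of $t$ rows $v_1,\ldots,v_t$, and each $v_i$ is met by $j_i$, by at least one of $j_0,\ldots,j_{i-1}$, and by none of $j_{i+1},\ldots,j_t$. We call $j_0$ the \emph{source}, $j_i$ the \emph{pivot} of $v_i$, and the rows of $K$ the \emph{sinks}.

Draw an arc $j\to j_i$ whenever $j\in T\setminus\{j_i\}$ meets $v_i$. This graph is acyclic, and every column is reachable from the source. The \emph{weight} $\|T\|$ is the number of directed paths that start at the source, the trivial path included. Back substitution gives a $K$-word $\mathbf P$ with support $T$ and $P_{j_0}=1$, in which $P_j$ has one term for each path from $j_0$ to $j$. Every $K$-word supported in $T$ is a multiple of $\mathbf P$.

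\begin{example}
The columns of
\[
\HW=\begin{bmatrix}1&1&0\\1&1&1\end{bmatrix}
\]
form an $\emptyset$-cascade of weight $4$ with
\[
\mathbf P=\left(1,\ \frac{x_{1,1}}{x_{1,2}},\ \frac{x_{2,1}}{x_{2,3}}+\frac{x_{1,1}x_{2,2}}{x_{1,2}x_{2,3}}\right).
\]
\end{example}

\section{Minimum code distance}\label{sect3}
Whenever $3\le\ell<r$ are given, we put $a=\ell-1$ and $b=r-1$. Then (\ref{gamma}) means that $(b/a)^\gamma=b$. We begin with the construction, which is the easier part.

\begin{theorem}\label{upper}
Let $3\le\ell<r$. There are constants $\delta,C>0$, depending only on $\ell$ and $r$, and weight matrices with $n=\Theta((b/a)^\tau)$ columns, one for each large integer $\tau$, with the following properties. All rows have weight $r$. All columns have weight $\ell$, except for $\ell r$ columns of weight $\ell+1$ when $\ell$ is even. The base code has $d\ge\delta n$, and every lifting of any size $s$ satisfies
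\begin{equation}\label{est_up}
D(\mathcal C)\le C\min\{ns^{1-1/\gamma},\,n^\gamma\}.
\end{equation}
\end{theorem}
\begin{proof}
We first build a matrix $\mathbf B$ that carries the light codewords. Take the square matrix of order $\ell+1$ with zeros on the diagonal and ones elsewhere. If $\ell$ is even, change its last diagonal entry to one. The result is non-singular over $\F_2$. Add a new row and a new column, with ones only at their intersection and in the first $a$ positions of the new column. Let $\mathbf A$ be the direct sum of $\ell$ such matrices. It is non-singular, and its $\rho_0=\ell$ rows of weight one form layer $0$.

For $t=1,\ldots,\tau$, layer $t$ consists of $\rho_t=\lfloor b\rho_{t-1}/a\rfloor$ new rows. Each of them gets a new column with a one in this row and $a$ ones in layer $t-1$. We distribute the latter cyclically, so a row of layer $t-1$ receives at most $b$ of them. Since $\rho_t-a\ge(b/a)(\rho_{t-1}-a)$, we have
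\[
a+(b/a)^t\le\rho_t\le\ell(b/a)^t.
\]

Put $\rho=\rho_\tau$. Add a chain of $\rho$ new columns in which consecutive columns are joined by new rows of weight two. Complete these columns to weight $\ell$ by ones distributed cyclically over layer $\tau$. The resulting matrix $\mathbf B$ has $\Theta(\rho)$ rows and columns, and row weights at most $r$. A binary vector in its kernel is determined by its value on the first column of the chain. So a non-zero kernel vector has weight at least $\rho$.

Consider any lifting of $\mathbf B$. Put $1$ on the first column of the chain, and solve the equations of the chain and of layers $\tau,\ldots,1$ in turn. The chain receives monomials, and a column of layer $t$ receives a polynomial of weight at most $\min\{s,b^{\tau-t+1}\}$. This vector has weight
\begin{equation}\label{partial}
O\Big(\rho\sum_{i=0}^{\tau}(a/b)^i\min\{s,b^i\}\Big)=O\big(\min\{\rho s^{1-1/\gamma},\rho^\gamma\}\big),
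\end{equation}
and its syndrome lies in layer $0$.

The determinant $\Delta(x)$ of the lifted matrix $\mathbf A(x)$ is non-zero, as $\Delta(1)=1$. Multiply our vector by $\Delta(x)$ and complete it on the columns of $\mathbf A$ by means of the adjugate matrix. As $\mathbf A$ has constant size, we get a non-zero codeword of weight $O(\rho^\gamma)$.

Now let $s\le\rho^\gamma$, so that $s\le\rho s^{1-1/\gamma}$. If $\mathbf A(x)$ is invertible, we complete the vector without the multiplication, at a cost of $O(s)$. Otherwise $\mathbf A(x)$ has a non-zero kernel, since the ring is finite, and this gives a codeword of weight $O(s)$. Thus in all cases the right-hand side of (\ref{partial}) bounds the minimum distance.

It remains to raise the row weights to $r$. There is $\alpha>0$ such that for every large $n_0$ divisible by $r$ some $(\ell,r)$-regular binary matrix $\mathbf G$ with $n_0$ columns satisfies $|\Gamma(S)|\ge(\ell-6/5)|S|$ whenever $|S|\le\alpha n_0$. This is the usual expansion property \cite{RU}. Indeed, in the configuration model it fails with probability at most
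\[
\sum_{1\le k\le\alpha n_0}\binom{n_0}{k}2^{\ell k}\left(\frac{2rk}{n_0}\right)^{6k/5}=o(1)
\]
for small $\alpha$, while the probability of having no multiple edges tends to a positive constant \cite{BBK}.

Let the rows of $\mathbf B$ lack $\eta=O(\rho)$ ones in total. Take $n_0=\Theta(\rho)$ large enough to select greedily $\eta$ rows of $\mathbf G$ at pairwise distance more than $6$ in its Tanner graph. Form the direct sum of $\mathbf G$ and $r$ copies of $\mathbf B$. For each missing one in a row of $\mathbf B$, delete one selected row of $\mathbf G$ and move its $r$ ones, within their columns, to the $r$ copies of that row of $\mathbf B$. This is $\HW$. It has the stated weights and $n=\Theta(\rho)$. The columns of $\mathbf B$ have not changed, so (\ref{est_up}) holds.

Finally, take a non-zero word of the base code, and let $S$ be its support among the columns of $\mathbf G$. If $S=\emptyset$, the word has weight at least $\rho$. Suppose that $0<|S|\le\alpha n_0$. At least $2(\ell-6/5)|S|-\ell|S|\ge3|S|/5$ rows of $\mathbf G$ are met by exactly one column of $S$, and all these rows must be selected ones. Such a column shares an unselected row with a second column of $S$. The pairs of columns obtained from different selected rows are disjoint, by the distance condition. Hence $|S|\ge6|S|/5$, a contradiction. So $d\ge\min\{\rho,\alpha n_0\}$.
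\end{proof}

\begin{remark}\label{variant}
The matrix $\mathbf A$ is a stopping set of constant size, but a polynomial upper bound does not need it. Keep from $\mathbf A$ only the rows of layer $0$, and replace the chain by $\ell+1$ chains of length $\lfloor\rho/(\ell+1)\rfloor$. Then $\HW$ is exactly $(\ell,r)$-regular for every $\ell\ge3$, and the same argument shows that all its non-empty stopping sets have size $\Omega(n)$. Each chain gives a vector of weight $O(n^\gamma)$ with syndrome in layer $0$. Cramer's rule, applied to a largest non-zero minor of the $\ell\times(\ell+1)$ matrix of syndromes, combines these vectors into a non-zero codeword. So $D^*=O(n^{(\ell+1)\gamma})$.
\end{remark}

We turn to the lower bound. The difficulty is that a light word need not come from back substitution or from a determinant, as its terms may result from many cancellations. We will show that the existence of a light word still forces a dependent set of columns that is covered by few light cascades. The first step is to bound the size of one cascade.

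\begin{lemma}\label{size}
Let the column weights be at least $\ell$ and the row weights at most $r$, where $3\le\ell<r$. A cascade $T$ with at most $k$ sinks, $k\ge1$, satisfies $|T|\le2r^2k\|T\|^{1/\gamma}$.
\end{lemma}
\begin{proof}
For each row $v_i$ choose $a$ other rows met by its pivot and call them its children. Put $q=1$ on the sinks, and let $q(v_i)$ be the sum of $q$ over the children of $v_i$. Put $p=0$ on the sinks, and let $p(v_i)$ be the number of paths that start at $j_i$. By induction $q\le1+(a-1)p$, so $1+p\ge q/a$.

Let $\theta=1/(\gamma-1)$, so that $a^{1+\theta}=b$. Define $y$ by $r^2ky^\theta=|T|/2$, and let $V$ be the set of rows of $\Gamma(T)$ with $q\le y$. It is closed under taking children. For $u\in V$ let $f(u)$ equal $r$ if $u$ is a sink and $b$ otherwise, minus the number of rows of $V$ that have $u$ as a child. Then $f\ge0$ and $\sum_{u\in V}f(u)\ge(b-a)|V|\ge|V|$. By convexity, the sum of $q^{-\theta}$ over the children of $v$ is at least $b\,q(v)^{-\theta}$. Therefore
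\[
|V|\,y^{-\theta}\le\sum_{u\in V}f(u)q(u)^{-\theta}\le rk,
\]
and the rows of $V$ contain at most $r|V|\le|T|/2$ ones.

Fix a spanning tree of arcs directed away from the source. The columns of $T$ contain at least $3|T|$ ones. So we can choose $|T|$ ones that are neither pivot entries nor arcs of the tree. A chosen one in position $(u,j)$ gives $p(u)$ paths that follow the tree to $j$ and leave it through row $u$. All these paths differ from each other and from the $|T|$ paths inside the tree. At least half of the chosen ones lie outside $V$. Hence
\[
\|T\|\ge\sum_{(u,j)}(1+p(u))\ge\frac{|T|\,y}{2a}\ge\left(\frac{|T|}{2r^2k}\right)^{\gamma}.\qedhere
\]
\end{proof}

Lemmas~\ref{kraft}--\ref{cover} need no assumptions on the row and column weights. The first of them implies that cancellations do not help to produce a syndrome that consists of one monomial.

\begin{lemma}\label{kraft}
Let $U$ be a set of columns. Let $p$ be a function on the rows that is zero on $K$, positive elsewhere, and satisfies
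\begin{equation}\label{bell}
p(u)\le1+\sum_{z\in\Gamma(j)\setminus\{u\}}p(z),\qquad j\in U,\ u\in\Gamma(j).
\end{equation}
Let $\supp\bc\subseteq U$, and let $\X\bc^T$ equal $1$ in a row $v\notin K$ and $0$ in all other rows outside $K$. Then $\|\bc\|\ge p(v)$.
\end{lemma}
\begin{proof}
Delete the rows $K$, the columns outside $U$, and the columns that become zero. Keep only those terms of $\bc$ that contain no deleted variable and have total degree $-1$ in the variables of row $v$ and total degree $0$ in those of each other row. The equations remain valid, by homogeneity. Append an all-one row with index $0$ and variables $x_{0,j}$, and put $p(0)=1$.

In each column $j$ let $o(j)\ne0$ be a row with the largest $p$ among the original rows of this column. Choose a second row $\psi(j)\ne o(j)$ of the column at random, with probability proportional to $p$. Row $0$ is allowed, and the choices in different columns are independent. By (\ref{bell}), any rows $u\ne0$ and $z$ of column $j$ satisfy
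\begin{equation}\label{step}
\Pr\big[z\in\{o(j),\psi(j)\}\big]\le p(z)/p(u).
\end{equation}

In each column substitute for $x_{o(j),j}$ the sum of the other variables of that column, $x_{0,j}$ included. The sum of all the equations then becomes
\[
\sum_jx_{0,j}c_j=1.
\]
Expand the negative powers of the substituted sums as power series in the variables $x_{i,j}$, $i\ne o(j),\psi(j)$, with coefficients that are Laurent polynomials in the $x_{\psi(j),j}$. The constant term of the left-hand side is $1$. So for every $\psi$, at least one of the $\|\bc\|$ original monomials $\prod x_{i,j}^{M_{i,j}}$ of $\sum_jx_{0,j}c_j$ has an expansion with non-zero constant term. For such a monomial all column sums of $M$ are zero, and $M_{i,j}>0$ is possible only for $i\in\{o(j),\psi(j)\}$.

Fix one of the monomials with zero column sums. The row sums of $M$ are $-1$ at $v$, $1$ at $0$, and zero elsewhere. Direct an edge from row $i$ to column $j$ if $M_{i,j}<0$, and backwards if $M_{i,j}>0$. The numbers $|M_{i,j}|$ form a unit flow from $v$ to $0$. Hence there is a simple directed path $v=u_0,j_1,u_1,\ldots,j_t,u_t=0$. The constant term can be non-zero only if $u_i\in\{o(j_i),\psi(j_i)\}$ for all $i\ge1$. By (\ref{step}) this has probability at most
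\[
\prod_{i=1}^t\frac{p(u_i)}{p(u_{i-1})}=\frac1{p(v)}.
\]
The union bound gives $\|\bc\|/p(v)\ge1$.
\end{proof}

\begin{lemma}\label{extend}
Let $\bc$ be a $K$-word, and let the set $Y$ in \textup{(\ref{YZ})} be a $Z$-cascade with source $j_0$. Then there are $K'\supseteq K$ with $|K'\setminus K|\le\log\|c_{j_0}\|$ and a $K'$-cascade $T$ with source $j_0$ such that $Y\subseteq T\subseteq\supp\bc$ and $\|T\|\le\|\bc\|$.
\end{lemma}
\begin{proof}
On $Y$ we have $c_j=gP_j$, where $g=c_{j_0}$. Suppose that the terms of $g$ differ in the variables of some row $v\in Z$. Then pass to a $v$-component that contains at least one and at most half of the terms of $g$, and add $v$ to $K$. This changes neither $Z$ nor $Y$. After at most $\log\|c_{j_0}\|$ steps and a multiplication by a monomial, we have a $K'$-word, again denoted by $\bc$, in which no $c_j$, $j\in Y$, contains a variable of the rows $Z$.

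Let $U'=U\cap\supp\bc$. Consider the integer functions that vanish on $K'$, lie between $1$ and $\|\bc\|$ elsewhere, and satisfy (\ref{bell}) for the columns $U'$. This family is non-empty and closed under pointwise maxima. Let $p$ be its largest member.

Consider the monomials $x_{u,j}\mu$, where $j\in Y$, $u\in(\Gamma(j)\cap Z)\setminus K'$, and $\mu$ is a term of $c_j$. They are distinct and contain no variable of the columns $U'$. Outside $K'$ they make up the syndrome of the part of $\bc$ on $U'$. Regard this part as a polynomial in the variables outside the columns $U'$. The coefficient of $x_{u,j}\mu$ satisfies the conditions of Lemma~\ref{kraft} with $v=u$. Therefore
\begin{equation}\label{count}
\|\bc\|\ge\sum_{j\in Y}\|gP_j\|\Big(1+\sum_{u\in\Gamma(j)\cap Z}p(u)\Big).
\end{equation}

Each variable occurs in $P_j$ with at most two different exponents. It is a standard fact that then $\|gP_j\|\ge\|P_j\|$. Indeed, the highest and the lowest coefficients of $gP_j$ with respect to a variable with two exponents are non-zero multiples of the two coefficients of $P_j$, and induction applies.

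By (\ref{count}), $p(u)<\|\bc\|$ for all $u\in\Gamma(Y)\cap Z$. As $p$ is maximal, every row $u\notin K'$ with $p(u)<\|\bc\|$ has a column $j_u\in U'$ for which (\ref{bell}) is an equality. The other rows of $j_u$ have smaller $p$. Starting from $Y$, add $j_u$ as the pivot of each row $u\in Z\setminus K'$ that is met, until no such row is left. List the added columns after $Y$ in non-increasing order of $p(u)$. We obtain a $K'$-cascade $T$ in which exactly $p(u)$ paths start at $j_u$. Its weight is the right-hand side of (\ref{count}) with $g=1$.
\end{proof}

\begin{remark}\label{single}
Lemma~\ref{extend} applies to any column $j_0\in\supp\bc$, with $U=\supp\bc\setminus\{j_0\}$. Indeed, each row of $j_0$ outside $K$ is met by another column of the support, so $\{j_0\}$ is a $Z$-cascade.
\end{remark}

Put $L=\log w$ and $\Lambda=L+1$. Call a cascade \emph{light} if it has weight at most $w$ and at most $3L$ sinks. Let $\kappa(Y)$ be the least number of light cascades whose union contains $Y$, or $\infty$ if there is no such cover. This function is monotone and subadditive.

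Call a $K$-word \emph{admissible} if $2^{|K|}\|\bc\|\le w$. Then $|K|\le L$, and a $v$-component of at most half the weight is admissible too. We bound $\kappa$ first for excess one, and then for arbitrary excess.

\begin{lemma}\label{one}
If $\bc$ is admissible and $e_Z(Y)=1$ in \textup{(\ref{YZ})}, then $\kappa(Y)\le\Lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{basic}(a), all minors $\Delta_j=\det\X_{R,Y\setminus\{j\}}$, $j\in Y$, are non-zero. So on $Y$ the word $\bc$ is proportional to $(\Delta_j)$. The minors have no common factor, since $\Delta_j$ contains no variable of column $j$. Hence $\Delta_j$ divides $c_j$.

Fix $j_0\in Y$. While $c_{j_0}$ has more than one term, choose a variable whose exponent in it is not constant. Keep the terms with the highest exponent or those with the lowest, whichever are fewer, and make the same selection in $\Delta_{j_0}$. This preserves divisibility. After at most $L$ steps, one term of $\Delta_{j_0}$ is left. It is a perfect matching $\pi\colon R\to Y\setminus\{j_0\}$. Let $F$ be the set of rows of $R$ that contain a chosen variable. Then $|F|\le L$, and no other perfect matching agrees with $\pi$ on $F$.

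Return to the original $\bc$. Draw an arc $j\to\pi(v)$ whenever $j\in Y\setminus\{\pi(v)\}$ meets $v\in R$. This graph has two properties. Every directed cycle meets $\pi(F)$, since otherwise we could switch $\pi$ along it. Every column is reachable from $j_0$, since the reachable set has excess one.

We prove by induction on $|F|$ that these two properties imply $\kappa(Y)\le|F|+1$ for any $K$-word with $\|\bc\|\le w$ and $|K|+|F|\le2L$. If $F=\emptyset$, then $Y$ is a $Z$-cascade and Lemma~\ref{extend} applies. Otherwise take $v\in F$ with $\pi(v)$ farthest from $j_0$. Let $Y'$ be the set of columns reachable from $j_0$ without visiting $\pi(v)$. It contains $\pi(F\setminus\{v\})$, and
\[
\Gamma(Y')\setminus Z=\pi^{-1}(Y')\cup\{v\}.
\]
All arcs leaving $Y'$ end at $\pi(v)$. So $Y\setminus Y'$ is a $(Z\cup\Gamma(Y'))$-cascade with source $\pi(v)$. Lemma~\ref{extend}, with $U\cup Y'$ in place of $U$, gives $\kappa(Y\setminus Y')\le1$.

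By Lemma~\ref{basic}(b), some $v$-component is non-zero on $Y$ and zero at $\pi(v)$. Its part on $Y$ lies in the kernel of $\X_{R\setminus\{v\},Y\setminus\{\pi(v)\}}$, which is one-dimensional because of $\pi$. The kernel is spanned by the vector of maximal minors of $\X_{\pi^{-1}(Y'),Y'}$. The minor that omits $j\in Y'$ is non-zero, as we see by switching $\pi$ along a path from $j_0$ to $j$ inside $Y'$. So the support of the component outside $U$ is exactly $Y'$. The induction hypothesis, with $K\cup\{v\}$ and $F\setminus\{v\}$, gives $\kappa(Y')\le|F|$.
\end{proof}

\begin{lemma}\label{pairs}
Let a $Z$-dependent set $Y$ be a union of sets $W_i$ with $e_Z(W_i)\ge0$. Then $W_i\cup W_{i'}$ is $Z$-dependent for some $i,i'$.
\end{lemma}
\begin{proof}
Remove the rows $Z$ and suppose the contrary. The columns $W_i$ of $\X$ are independent and at least as numerous as the rows they meet. So they form a basis of the coordinate subspace on $\Gamma(W_i)$. The expansion of the unit vector of a row $v$ in this basis is the same for all $i$ with $v\in\Gamma(W_i)$, since each $W_i\cup W_{i'}$ is independent. These expansions form a left inverse of $\X_{\Gamma(Y),Y}$, a contradiction.
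\end{proof}

\begin{lemma}\label{many}
If $\bc$ is admissible, $Y\ne\emptyset$ in \textup{(\ref{YZ})}, and $\nu=e_Z(Y)$, then $\kappa(Y)\le3\nu\Lambda^2$.
\end{lemma}
\begin{proof}
Put $\lambda=\log\|\bc\|+2\Lambda$. We prove the stronger estimate
\begin{equation}\label{ind}
\kappa(Y)\le\Lambda\big(1+(\nu-1)\lambda\big)
\end{equation}
by induction on $\|\bc\|+\nu$. For $\nu=1$ it is Lemma~\ref{one}.

Let $\nu\ge2$ and $v\in R$. Apply Lemma~\ref{basic}(b), and apply it again to the column it produces. We get two different $v$-components. The lighter one is admissible. Let $Y_v$ be its support outside $U$. Then $Y_v\subsetneq Y$ and $v\in\Gamma(Y_v)$. By Lemma~\ref{basic}(a),
\[
\nu_v=e_{Z\cup\{v\}}(Y_v)=e_Z(Y_v)+1
\]
lies between $1$ and $\nu$.

Suppose that $\nu_v\ge2$ for some $v$. Apply the induction hypothesis to this component, and also to $\bc$ with $U\cup Y_v$ in place of $U$. By (\ref{add}) the excess in the latter case is $\nu-\nu_v+1$. We get
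\[
\kappa(Y)\le\Lambda\big(2+(\nu_v-1)(\lambda-1)+(\nu-\nu_v)\lambda\big),
\]
which implies (\ref{ind}).

Suppose now that all $\nu_v=1$. Then $e_Z(Y_v)=0$, and $\kappa(Y_v)\le\Lambda$ by Lemma~\ref{one}. It suffices to find $W\subseteq Y$ with $e_Z(W)\ge1$ and $\kappa(W)\le2\Lambda^2$. Indeed, either $W=Y$, or the induction hypothesis applies to $\bc$ with $U\cup W$ and excess at most $\nu-1$. In both cases (\ref{ind}) follows.

If the sets $Y_v$ cover $Y$, then $W$ is provided by Lemma~\ref{pairs}. Otherwise let $j\in Y$ be uncovered. By Remark~\ref{single} there is a light $K'$-cascade $T\subseteq\supp\bc$ with source $j$ and $|K'\setminus K|\le L$. Let $W'$ be the union of the $Y_v$ over $v\in K'\cap R$, so that $\kappa(W')\le L\Lambda$. If $W'$ is $Z$-dependent, we are done. If not, then $e_Z(W')=0$ by (\ref{super}).

Put $T'=T\setminus(U\cup W')$. This is a subset of $Y$ that contains $j$. A row met by $T'$ outside $Z\cup\Gamma(W')$ is not in $K'$, so it has a pivot, and this pivot lies in $T'\setminus\{j\}$. By (\ref{add}), the set $W=W'\cup T'$ has $e_Z(W)\ge1$. Also $\kappa(W)\le L\Lambda+1\le2\Lambda^2$.
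\end{proof}

\begin{lemma}\label{cover}
There is a set of columns $J$ with $|J|>|\Gamma(J)|$ and $\kappa(J)\le6\Lambda^4$.
\end{lemma}
\begin{proof}
Suppose not. Then for all $K$ and $W$,
\begin{equation}\label{hall}
\kappa(W)\le6\Lambda^4\quad\Longrightarrow\quad e_K(W)\le|K|.
\end{equation}
Call an admissible word wide if $\kappa(\supp\bc)>6\Lambda^4$. By (\ref{hall}) and Lemma~\ref{many}, an admissible word that is not wide has $\kappa(\supp\bc)\le3\Lambda^3$. An $\emptyset$-word of weight $w$ is wide, by (\ref{hall}) and Lemma~\ref{basic}(a). Let $\bc$ be a wide $K$-word of the least weight over all $K$, and let $S$ be its support.

Every $j\in S$ lies in a set $W_j\subseteq S$ with $\kappa(W_j)\le3\Lambda^3$ that is the support of a $K$-word or of a $(K\cup\{v\})$-word for some $v$. If $\|c_j\|=1$, take the light $K$-cascade from Remark~\ref{single}. If $\|c_j\|\ge2$, two terms of $c_j$ lie in different $v$-components for some $v$. The lighter of these components is admissible and not wide, and we take its support.

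Let $U\subsetneq S$ and $Z=K\cup\Gamma(U)$. By Lemma~\ref{basic}(a), the set $S\setminus U$ is $Z$-dependent and $e_Z(W_j\setminus U)\ge0$ for all $j$. By Lemma~\ref{pairs} and (\ref{add}), we can enlarge $U$ inside $S$ so that $e_K(U)$ grows by at least one and $\kappa(U)$ grows by at most $6\Lambda^3$. Start from $U=\emptyset$ and do this $|K|+1\le\Lambda$ times. We never reach $U=S$, since $\bc$ is wide. The final set contradicts (\ref{hall}).
\end{proof}

\begin{theorem}\label{lower}
Let $3\le\ell<r$. Let $\HW$ be any binary $m\times n$ matrix, $m<n$, with column weights at least $\ell$ and row weights at most $r$, and let $d$ be the minimum distance of the base code. Then for every sufficiently large $s$ there is a lifting of size $s$ with
\begin{equation}\label{est_low}
D(\mathcal C)\ge\left(\frac{d}{36\,r^2\,(\gamma\log 2d)^5}\right)^{\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
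The set $J$ of Lemma~\ref{cover} has more columns than it meets rows. So it supports a non-zero word of the base code. By Lemma~\ref{size} with $k=3\Lambda$,
\[
d\le|J|\le36\,r^2\Lambda^5w^{1/\gamma}.
\]
Either $w\ge d^\gamma$ or $\Lambda\le\gamma\log2d$. In both cases $w$ is at least the right-hand side of (\ref{est_low}). It remains to apply Lemma~\ref{transfer}.
\end{proof}

Lemma~\ref{cover} also limits how much can be gained over the determinant codewords of \cite{MD,SV,FR}. An inclusion-minimal set $J$ with $|J|>|\Gamma(J)|$ has $|J|=|\Gamma(J)|+1$. Put
\[
\Phi=\min_J\sum_{j\in J}\perm\HW_{\Gamma(J),J\setminus\{j\}},
\]
where the minimum is over all such sets. These permanents are positive by Hall's theorem. So \cite[Theorem~8]{SV}, applied to the submatrix $\HW_{\Gamma(J),J}$, gives $D^*\le\Phi$.

\begin{theorem}\label{perm}
There is an absolute constant $C_0$ such that every binary weight matrix with $m<n$ satisfies
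\[
\log\Phi\le C_0(\log2D^*)^{10}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{cover}, there are $Q\le6\Lambda^4$ light cascades $T_1,\ldots,T_Q$ with an $\emptyset$-dependent union. Together they have $k\le3LQ$ sinks. For each other row that they meet, call its pivot in the first cascade meeting it the owner of the row. Different rows have different owners. Draw an arc from each column to the owner of each row it meets, omitting loops.

Along an arc, the index of the first cascade containing the column does not increase. If the index stays the same, the arc belongs to that cascade. A light cascade has at most $w$ columns and at most $w^2$ directed paths. Hence our graph is acyclic and has at most $(w^2+1)^Q$ directed paths.

List the columns of $T_1,T_2,\ldots$, each cascade in reverse order, skipping repetitions. Let $Y$ be the shortest $\emptyset$-dependent initial segment. Then $|Y|\le Qw$ and $e_\emptyset(Y)\le1$, and $Y$ contains the owners of all non-sink rows it meets. So at most $k+1$ columns of $Y$ are not owners.

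Take a minimal $J\subseteq Y$ with $|J|>|\Gamma(J)|$, and a perfect matching of $J\setminus\{j\}$ with $\Gamma(J)$. From each non-owner column of $J\setminus\{j\}$ go to its matched row, then to the owner of this row, and so on, as long as the owner exists and lies in $J\setminus\{j\}$. Since the graph is acyclic, each column outside these paths is matched to the row it owns. So the matching is determined by at most $k+1$ paths and their final rows. Thus
\[
\Phi\le Qw\big(Qw\,(w^2+1)^Q\big)^{k+1}
\]
and $\log\Phi=O(\Lambda^{10})$. Finally, $w\le D^*$ by Lemma~\ref{transfer}.
\end{proof}

\begin{remark}
The circulant sizes given by Lemma~\ref{transfer} are at least exponential in the number of ones of $\HW$. We prove no lower bound for smaller $s$, so we do not claim that the term $ns^{1-1/\gamma}$ in \textup{(\ref{est_up})} is optimal.
\end{remark}

We now compare Theorems~\ref{upper} and~\ref{lower} with the bounds of \cite{FR} and with each other.

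\begin{corollary}
For the matrices of Theorem~\ref{upper} and all $s\le\ell^{m-\ell}$, both estimates \textup{(\ref{fr1})} and \textup{(\ref{fr2})} are $\Omega(N)$, while every lifting has $D(\mathcal C)\le CNs^{-1/\gamma}$. So the necessary condition of \textup{\cite{FR}} is not sufficient for any sequence of sizes $s\to\infty$ in this range.
\end{corollary}

\begin{corollary}
Fix $3\le\ell<r$. Let $D_{\ell,r}(d)$ be the least value of $D^*$ over all weight matrices with $m<n$, column weights at least $\ell$, row weights at most $r$, and base code distance at least $d$. Then
\[
\lim_{d\to\infty}\frac{\log D_{\ell,r}(d)}{\log d}=\frac{\log(r-1)}{\log(r-1)-\log(\ell-1)}.
\]
For odd $\ell$ the same holds if only $(\ell,r)$-regular matrices are allowed.
\end{corollary}

\section{Conclusion}
For \mbox{type-$1$} QC LDPC codes of positive design rate with column weights at least $\ell\ge3$ and row weights at most $r>\ell$, base code distance $d$ ensures that the distance $d^{\gamma-o(1)}$ is attainable with large circulants, and the exponent $\gamma$ is the best possible. In particular, linear growth of the two bounds of Frolov and Rybin does not imply that linear distance is attainable. We leave open the removal of the logarithmic factor, a lower bound for moderate $s$, and the exponent for exactly regular matrices with even $\ell$, which lies between $\gamma$ and $(\ell+1)\gamma$ by Theorem~\ref{lower} and Remark~\ref{variant}.

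\end{document}
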